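# Closing the Adaptivity Gap of Influence Maximization on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive influence maximization asks for $k$ seeds in a social network, chosen one at a time, that activate as many nodes as possible in expectation. We consider the independent cascade model with full-adoption feedback, where the whole cascade of a seed is seen before the next seed is chosen.

On arborescences, forests and $\alpha$-bounded graphs, non-adaptive solutions are known to achieve a fixed fraction of the adaptive optimum. We ask what it costs to achieve a fraction $1-\varepsilon$, and we answer for three resources.

- **Computation.** The adaptive problem has a polynomial-time approximation scheme on graphs of bounded treewidth. To our knowledge, the best previous ratio was $1-1/e$, even on trees.
- **Feedback.** On graphs of treewidth $w$ and for large $k$, $O(\frac w\varepsilon\log\frac1\varepsilon)$ rounds of seeding suffice. For small $\varepsilon$, $\Omega(\frac w\varepsilon)$ rounds are necessary.
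- **Seeds.** On forests, $(1+o(1))\frac{k}{2\varepsilon}$ non-adaptive seeds suffice as $\varepsilon\to0$, and the constant $\frac12$ is optimal. The same argument lowers the best known bound on the adaptivity gap of forests from $2$ to $1.873+O(1/\sqrt k)$.

## 1 Introduction

In the influence maximization (IM) problem of Kempe, Kleinberg and Tardos [11], one selects $k$ *seeds* in a network so that a random cascade started from them reaches many nodes. Golovin and Krause [9] introduced the adaptive version, in which each seed may depend on the cascades of the earlier ones. Under the independent cascade model with full-adoption feedback, they proved that the greedy policy achieves a fraction $1-1/e$ of the adaptive optimum. On general graphs it is NP-hard to do better, since maximum coverage is a special case [8, 11].

The *adaptivity gap* is the worst ratio between the adaptive optimum $OPT_A$ and the non-adaptive optimum $OPT_N$. D'Angelo, Poddar and Vinci [5] bounded it for in-arborescences and for *$\alpha$-bounded graphs*, in which the degrees larger than two sum to at most $\alpha$. Their proofs use the fact that, in these graphs, the active region has a boundary small enough to be seeded. For in-arborescences this leads to the recurrence
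$$OPT_N(G,t)\ge \frac1k\,OPT_A(G,k)+\Big(1-\frac2k\Big)OPT_N(G,t-1).$$
Its fixed point is half of the adaptive optimum. For $0$-bounded graphs the fixed point is one third.

This raises a question that seems not to have been considered. *On graphs with small boundaries, can one recover almost all of the adaptive optimum, and at what cost?* An optimal adaptive policy does not settle the matter: no efficient way to compute it is known, and it waits for $k$ successive cascades.

In this paper we answer the question for graphs of treewidth at most $w$. These include forests ($w=1$) and $\alpha$-bounded graphs ($w\le\alpha/3+2$). We give a polynomial-time approximation scheme for the adaptive problem (Theorem 3). We then determine, up to a factor $O(\log\frac1\varepsilon)$, how many rounds of seeding a $(1-\varepsilon)$-approximation needs for large budgets and small $\varepsilon$ (Theorems 7 and 9). Finally, on forests, we find the asymptotically exact number of seeds that replaces feedback altogether (Theorem 10 and Corollary 14).

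The main idea is to put a price on seeds. The best achievable profit is then a superadditive function of the set of inactive nodes, so a few seeds can split the graph into regions of small profit. In such a region, a slight reduction of the price pays for stopping the optimal policy after a constant number of steps.

### Related Work

**Influence Maximization.** The non-adaptive problem is well understood on trees. Bharathi, Kempe and Salek [3] gave a fully polynomial approximation scheme, and Lu, Zhang and Wu [14] proved NP-hardness on in-arborescences. Liu and Tao [13] give further dynamic programs for arborescences, and Požar [15] runs the greedy algorithm exactly on graphs of bounded treewidth. These results do not approximate the adaptive optimum within $1-\varepsilon$, because the two optima differ by a constant factor already on directed paths [4].

For general adaptive submodular objectives, Esfandiari, Karbasi and Mirrokni [7] obtain the ratio $1-1/e-\varepsilon$ with $O(\log n\log k)$ rounds. Vaswani and Lakshmanan [16] compare the numbers of seeds that adaptive and non-adaptive policies need for a target spread. They state bounds with logarithmic factors, which we do not use: in the model considered here, a directed path forces a factor of order $1/\varepsilon$ (Corollary 14).

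**Adaptivity Gaps.** Chen and Peng [4] proved the lower bound $\frac e{e-1}$ on directed paths, and the upper bounds $\frac{2e}{e-1}$ and $2$ for in- and out-arborescences. The bounds of [5] are $\frac{2e^2}{e^2-1}\approx2.31$ for in-arborescences, $\sqrt\alpha+O(1)$ for $\alpha$-bounded graphs, and $\lceil n^{1/3}\rceil$ in general.

The closest recent work is by de Azevedo and Hennebelle [2]. They place the gap of general graphs between $2.618$ and $O(\log n/\log\log n)$. They also prove the bound $2$ for all forests, by seeding a small set that leaves only nodes of small influence. The idea of seeding a separating set thus comes from [2, 4, 5], where it costs a constant factor. We credit the other classical tools where we use them.

### Organization of the Paper

Section 2 fixes the notation and states two basic lemmas. Sections 3, 4 and 5 treat computation, feedback and seeds, respectively. Section 6 lists open problems. The more routine proofs are in the appendix.

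## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$. For a vector $x$ and a set $W$, we write $x(W)=\sum_{v\in W}x_v$.

**Independent Cascade Model.** An *influence graph* is a directed graph $G=(V,E)$ on $n$ nodes with a probability $p_{uv}$ on each edge. Each edge is *live* with its probability, independently of the others. Seeding a set $S$ activates all nodes reachable from $S$ along live edges, and $\sigma(S)$ is their expected number. The function $\sigma$ is monotone and submodular [11].

Components and treewidth refer to the underlying undirected graph. Let $\mathcal T_w$ be the class of influence graphs of treewidth at most $w$, where $w\ge1$, and put $b=w+1$. The members of $\mathcal T_1$ are called *forests*. Opposite edges may have different probabilities, so forests include in- and out-arborescences. An $\alpha$-bounded graph becomes a union of paths and cycles after deleting at most $\alpha/3$ nodes, so its treewidth is at most $\alpha/3+2$.

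**Adaptive Influence Maximization.** A *policy* $\pi$ selects seeds one at a time, possibly at random, and observes the nodes reached by each. The *cascade* of a seed is the set of nodes that it newly activates. We write $\sigma(\pi)$ for the expected number of activated nodes and $c(\pi)$ for the expected number of seeds. An *$r$-round policy* selects at most $r$ sets of seeds and receives feedback only between sets.

Let $OPT_A(G,k)$, $OPT_r(G,k)$ and $OPT_N(G,k)$ be the optimal spreads of policies, $r$-round policies and fixed sets, respectively, that use at most $k$ seeds in every execution. We assume that the adaptive budget satisfies $1\le k\le n$.

**Adaptivity Gap.** For a class $\mathcal G$, define
$$AG_r(\mathcal G,k)=\sup_{G\in\mathcal G}\frac{OPT_A(G,k)}{OPT_r(G,k)}.$$
The case $r=1$ is the $k$-adaptivity gap $AG(\mathcal G,k)$ of [5].

**Prices and Profits.** Suppose that $X$ is the current set of inactive nodes. No live edge enters $X$ from outside, and the edges inside $X$ still have their original distribution. What remains is therefore an instance on the induced subgraph $G[X]$. We call a policy for this instance a *policy on $X$*.

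The *profit* of $\pi$ at price $\mu\ge0$ is $\sigma(\pi)-\mu c(\pi)$. Let $F_\mu(X)$ be the largest profit of a policy on $X$, and let $F^d_\mu(X)$ be the largest profit with at most $d$ seeds. If $X_v$ denotes the random set left inactive by seeding $v$ in $G[X]$, then $F^0_\mu=0$, $F_\mu=F^n_\mu$, and
$$F^d_\mu(X)=\max\Big\{0,\ \max_{v\in X}\mathbb E\big[|X\setminus X_v|-\mu+F^{d-1}_\mu(X_v)\big]\Big\}.\tag{1}$$
The same recursion holds for randomized policies that see the states of all edges leaving active nodes, so this extra information does not increase the optimum. As a function of $\mu$, $F_\mu(X)$ is continuous and non-increasing, and it vanishes for $\mu\ge n$.

**Lemma 1.**

*(a) If $X$ and $Y$ are disjoint, then $F_\mu(X\cup Y)\ge F_\mu(X)+F_\mu(Y)$, with equality when no edge joins them. In particular, $F_\mu$ is monotone.*

*(b) Let $X,U\subseteq Y$, and let $R$ be the set activated by seeding $U$ in $G[Y]$. Then $F_\mu(X)\le\mathbb E\big[|X\cap R|+F_\mu(X\setminus R)\big]$.*

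**Cutting Procedure.** Fix a rooted tree decomposition with bags $B_i$ of size at most $b$. One can be found in time $n^{O(w)}$ [1]. Let $V_i$ be the union of the bags in the subtree of $i$. The following standard procedure takes a set $X\subseteq V$ and a test that declares sets *heavy* or *light*, the empty set being light.

> **Algorithm 1.** Set $Y:=X$ and $U:=\emptyset$. For each $i$ in post-order, test $Q:=Y\cap V_i$. If $Q$ is heavy, *record* it, add $Q\cap B_i$ to $U$, and remove $Q$ from $Y$.

**Lemma 2.** *After each step of Algorithm 1, the recorded sets are disjoint, $|U|$ is at most $b$ times their number, and each component of $G[X\setminus U]$ is contained in or disjoint from each recorded set. At termination, each component is contained in a set that was declared light.*

## 3 Approximation Scheme for Graphs of Bounded Treewidth

In this section we show that the ratio $1-1/e$ of [9] can be replaced by $1-\varepsilon$.

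**Theorem 3.** *Given $G\in\mathcal T_w$, a budget $k$ and $\varepsilon\in(0,1/2]$, one can run, in total time $(n/\varepsilon)^{O(w/\varepsilon^6)}$, a randomized policy $\pi$ that always uses at most $k$ seeds and satisfies $\sigma(\pi)\ge(1-\varepsilon)\,OPT_A(G,k)$.*

The proof needs some notation and three lemmas. It suffices to obtain the ratio $1-O(\varepsilon)$ when $1/\varepsilon\ge10$ is an integer. Let $A=OPT_A(G,k)$, fix $\lambda$ with $A/k\le\lambda\le2A/k$, and put
$$\eta=\varepsilon\lambda,\qquad D=\frac{4b}{\varepsilon^3},\qquad \tau=\eta D=\frac{4b\lambda}{\varepsilon^2}.$$

The first lemma holds in every graph. It says that a small discount pays for truncating a policy of small profit.

**Lemma 4.** *For every $X\subseteq V$, $\mu\ge0$ and integer $d\ge1$, we have $F^d_\mu(X)\ge\min\{F_{\mu+\eta}(X),\eta d\}$.*

*Proof.* By continuity, there is $\nu\ge\mu+\eta$ such that $F_\nu(X)$ equals the minimum in the statement. Run an optimal policy for price $\nu$ and stop it after $d$ seeds. Let $q$ be the probability that $d$ seeds are used.

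By monotonicity, the profit available from any later state is at most $F_\nu(X)\le\eta d$. Stopping therefore loses at most $q\eta d$. The truncated policy uses at least $qd$ seeds in expectation, so lowering the price from $\nu$ to $\mu$ gains at least $q\eta d$. ∎

Given $U\subseteq V$, let $R$ be the random set activated by seeding $U$. For a component $P$ of $G-U$, put $P'=P\setminus R$. All neighbours of $P$ belong to $U$. Hence $P'$, and any later cascade inside it, depend only on the edges with head in $P$. These edge sets are disjoint for different components.

The next lemma finds one small set $U$ that works for all relevant prices.

**Lemma 5.** *If $k\ge D$, there is a set $U$ with $|U|\le\varepsilon k$ such that, for every $\mu\in[0,\lambda)$,*
$$\sigma(U)+\sum_P\mathbb E\big[\min\{F_{\mu+\eta}(P'),\tau\}\big]\ \ge\ (1-6\varepsilon)A-\mu k.\tag{2}$$
*Given $\lambda$, the set $U$ can be computed from polynomially many estimates of values $F^D_\theta(Q)$, each with additive error at most $\tau/4$.*

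*Proof.* For each of the $1/\varepsilon$ prices $\theta\in\{2\eta,3\eta,\dots,\lambda+\eta\}$, run Algorithm 1 on $V$. Declare $Q$ heavy when the estimate of $F^D_\theta(Q)$ is at least $3\tau/4$. A light set has $F^D_\theta(Q)<\tau$, so by Lemma 4,
$$Q\text{ heavy}\ \Rightarrow\ F_\theta(Q)\ge\tau/2,\qquad\quad Q\text{ light}\ \Rightarrow\ F_{\theta+\eta}(Q)<\tau.\tag{3}$$
Interrupt a run once it has recorded $N=\lceil2\lambda k/\tau\rceil=\lceil\varepsilon^2k/(2b)\rceil$ sets. Let $U$ be the union of the outputs of all runs. Since $k\ge D$, we have $N\le\varepsilon^2k/b$, and so $|U|\le bN/\varepsilon\le\varepsilon k$.

Fix $\mu\in[0,\lambda)$. Suppose that $Q\subseteq V$ contains every component $P$ that it meets, and that some $\nu\ge\mu+\eta$ satisfies $F_\nu(P)\le\tau$ for all $P\subseteq Q$. Then $F_\nu(P')\le\min\{F_{\mu+\eta}(P'),\tau\}$ for these components, and the two parts of Lemma 1 give
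$$\mathbb E|Q\cap R|+\sum_{P\subseteq Q}\mathbb E\big[\min\{F_{\mu+\eta}(P'),\tau\}\big]\ \ge\ F_\nu(Q).\tag{4}$$
Now consider the run whose price satisfies $\mu+\eta<\theta\le\mu+2\eta$.

If this run was not interrupted, every $P$ lies in one of its light sets. By (3), we may apply (4) with $Q=V$ and $\nu=\theta+\eta\le\mu+3\eta$. This proves (2), because
$$F_\nu(V)\ge A-\nu k\ge A-\mu k-3\varepsilon\lambda k\ge(1-6\varepsilon)A-\mu k.$$

If it was interrupted, let $Q_1,\dots,Q_N$ be its recorded sets. By (3) and continuity, there are prices $\nu_j\ge\theta$ with $F_{\nu_j}(Q_j)=\tau/2$. By Lemma 2 and monotonicity, (4) applies to each pair $(Q_j,\nu_j)$. Summing over these disjoint sets shows that the left side of (2) is at least $N\tau/2\ge\lambda k\ge A$. ∎

We now return from prices to a hard budget. The first step of the proof is the usual Lagrangian relaxation of a shared constraint, as in Whittle [17].

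**Lemma 6.** *Let $M\ge D$ and $k\ge4M/\varepsilon^3$. Suppose that for every $X\subseteq V$ and $\mu\in[0,\lambda)$, some $r$-round policy on $X$ with at most $M$ seeds has profit at least $\min\{F_{\mu+\eta}(X),\tau\}$ at price $\mu$. Then*
$$OPT_{r+1}(G,k)\ge(1-9\varepsilon)A.$$
*The policy attaining this bound seeds the set $U$ of Lemma 5 and then serves the components of $G-U$ simultaneously. The same bound on its spread holds if it serves them one after another.*

*Proof.* A *plan* for a component $P$ assigns to each possible value of $P'$ a deterministic $r$-round policy on $P'$ with at most $M$ seeds. There are finitely many plans, including the empty one. Each has an expected gain $\gamma$ and an expected number of seeds $c$.

Choose a distribution on the plans of each component so as to maximize the total expected gain $\Gamma$, subject to using at most $k$ seeds in expectation. By linear programming duality,
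$$\Gamma=\min_{\mu\ge0}\Big\{\mu k+\sum_P\ \max_{\text{plans for }P}(\gamma-\mu c)\Big\}.$$
For $\mu\ge\lambda$ the expression is at least $A$. For $\mu<\lambda$ we use the hypothesis and (2). Together these give $\sigma(U)+\Gamma\ge(1-6\varepsilon)A$.

Our policy seeds $U$ in the first round. Independently, each component draws a plan from its distribution with probability $1-2\varepsilon$, and otherwise takes the empty plan. The plans are then executed, and the policy halts if its next step would exceed the budget $k$.

Let $Z_P\le M$ be the number of seeds that $P$ would use without interruption. These variables are independent. Their sum has mean at most $(1-2\varepsilon)k$ and variance at most $Mk$. For a fixed $P$, consider the event
$$\sum_{\tilde P\ne P}Z_{\tilde P}\le(1-\varepsilon)k-M.$$
Since $M\le\varepsilon k/2$, Chebyshev's inequality shows that it fails with probability at most $4M/(\varepsilon^2k)\le\varepsilon$. The event is independent of the uninterrupted execution in $P$, and it guarantees that no interruption occurs. In either order of execution, the spread is thus at least
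$$\sigma(U)+(1-\varepsilon)(1-2\varepsilon)\Gamma\ \ge\ (1-9\varepsilon)A.\qquad∎$$

It remains to find such a policy efficiently.

*Proof of Theorem 3.* First let $k\ge4D/\varepsilon^3$, and suppose that $\lambda$ is known. Let $P_1,\dots,P_m$ be the components of $G-U$. Call a policy *sequential* if it seeds $U$, visits the components in this order, and looks at $P_i'$ only on arrival. It may use at most $D$ seeds per component and $k$ seeds overall. By Lemma 4, and Lemma 6 with $r=M=D$, some sequential policy has spread at least $(1-9\varepsilon)A$.

*The dynamic program.* Let $\Phi_i(Y,h,d)$ be the optimal future gain of a sequential policy when $Y$ is the inactive part of the current component $P_i$, and $h$ seeds remain, of which $d$ may be used in $P_i$. Then
$$\Phi_i(Y,h,d)=\max\Big\{\Psi_{i+1}(h),\ \max_{v\in Y}\mathbb E\big[|Y\setminus Y_v|+\Phi_i(Y_v,h-1,d-1)\big]\Big\},\tag{5}$$
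where $\Psi_i(h)=\mathbb E[\Phi_i(P_i',h,D)]$ and $\Psi_{m+1}=0$. The inner maximum is present only if $h,d\ge1$. The best sequential policy has spread $\sigma(U)+\Psi_1(k-|U|)$.

*Evaluation.* We tabulate the values $\Psi_i(h)$ for $i=m,\dots,1$. We evaluate (1) and (5) by sparse sampling [10]: each expectation is replaced by an average over $s$ fresh samples, whose terms are evaluated recursively. A recursion reaches a known or tabulated value within depth $D+1$. So all evaluations, including those made below while running the policy, involve $(ns)^{D+O(1)}$ averages.

Put $\delta=\varepsilon/(8n^3)$. The exact terms of each average lie in an interval of length $n$. By Hoeffding's inequality, their average differs from its expectation by more than $\delta$ with probability at most $2e^{-2s\delta^2/n^2}$. As $D\le n$, some $s=\mathrm{poly}(n/\varepsilon)$ makes the total failure probability at most $\varepsilon/n^2$.

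If no failure occurs, errors add along chains of at most $m(D+1)\le2n^2$ nested expectations. Every estimate then has error at most $2n^2\delta$. This also suffices for Lemma 5.

*Execution.* The policy always takes the option in (5) with the largest estimate. It makes at most $2n$ decisions, and without failures each is within $4n^2\delta$ of the best option. Its expected loss is the expected sum of these differences. Including failures, this is $O(\varepsilon)$, and $A\ge1$.

To dispense with knowing $\lambda$, try all powers of two in $[1,2n]$ and keep the one with the largest estimate of $\sigma(U)+\Psi_1(k-|U|)$. Every trial has $|U|\le\varepsilon k$, and one of them has $\lambda\in[A/k,2A/k]$. The total time is $(n/\varepsilon)^{O(D)}$.

Finally, if $k<4D/\varepsilon^3=16b/\varepsilon^6$, use (5) with $U=\emptyset$, the single block $P_1=V$, and $k$ in place of $D$. This recursion describes the adaptive optimum itself, and evaluating it takes time $(n/\varepsilon)^{O(k)}$. ∎

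## 4 Adaptivity Gap for Policies with Few Rounds

We now show that the feedback needed for a near-optimal spread does not grow with the graph or with the budget.

**Theorem 7.** *For every $w\ge1$ and $\varepsilon\in(0,1/2]$, there are $r=O(\frac w\varepsilon\log\frac1\varepsilon)$ and $k_0=O(w/\varepsilon^8)$ such that*
$$AG_r(\mathcal T_w,k)\le1+\varepsilon\qquad\text{for all }k\ge k_0.$$
*With $r=O(w/\varepsilon^6)$, the same bound holds for every $k$.*

We keep the notation of Section 3 and put $K=b/\varepsilon$, so that $\eta K=b\lambda$. In the next lemma, the discount earned on $K$ seeds pays for seeding one bag, and that bag splits the remaining profit into parts that are pursued simultaneously.

**Lemma 8.** *Let $\mu\in[0,\lambda)$ and $\nu\ge\mu+\eta$, and let $j\ge0$ be an integer. If $F_\nu(X)\le2^jb\lambda$, then some policy on $X$ with at most $(j+1)(K+1)$ rounds and $(2\cdot3^j-1)K$ seeds has profit at least $F_\nu(X)$ at price $\mu$.*

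*Proof.* For $j=0$, Lemma 4 gives $F^K_\mu(X)\ge F^K_{\nu-\eta}(X)\ge F_\nu(X)$.

For $j\ge1$, put $\beta=2^{j-1}b\lambda$. Run an optimal policy for price $\nu$, with one seed per round. If it stops with fewer than $K$ seeds, we stop too. Otherwise let $Y$ be the inactive set after $K$ seeds. By monotonicity, $F_\nu(Y)\le2\beta$.

Apply Algorithm 1 to $Y$, calling $Q$ heavy if $F_\nu(Q)>\beta$. By superadditivity, at most one set is recorded. We obtain a set $B$ of at most $b$ nodes such that every component of $G[Y\setminus B]$ has $F_\nu\le\beta$.

The function $F_\nu$ is additive over these components. Starting with one group per component, merge two groups whenever their values sum to at most $\beta$. At most three groups remain, since four would have total value above $2\beta$.

Seed $B$ in one round, and let $Y'$ be the set left inactive. Then run the policies for $j-1$ simultaneously on the inactive parts of the groups. By induction and Lemma 1, the profit of this continuation at price $\mu$ is at least
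$$\mathbb E\big[|Y\setminus Y'|+F_\nu(Y')\big]-\mu b\ \ge\ F_\nu(Y)-b\lambda.$$
Whenever we reach this continuation, the lower price has saved at least $\eta K=b\lambda$ on the first $K$ seeds. The total profit is therefore at least $F_\nu(X)$.

This step adds at most $K+1$ rounds. The number of seeds is at most $K+b+3(2\cdot3^{j-1}-1)K\le(2\cdot3^j-1)K$. ∎

*Proof of Theorem 7.* Let $J=\lceil\log_2(4/\varepsilon^2)\rceil$, so that $\tau\le2^Jb\lambda$ and $3^J\le64/\varepsilon^4$. Given $X$ and $\mu\in[0,\lambda)$, choose $\nu\ge\mu+\eta$ with $F_\nu(X)=\min\{F_{\mu+\eta}(X),\tau\}$. Lemma 8 then verifies the hypothesis of Lemma 6 with $r=(J+1)(K+1)$ and $M=128b/\varepsilon^5$. After rescaling $\varepsilon$, this gives the first claim.

For the second claim, if $k\ge16b/\varepsilon^6$, apply Lemmas 4 and 6 with $r=M=D$. For smaller $k$, the optimal policy itself has $O(w/\varepsilon^6)$ rounds. ∎

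The next theorem shows that the first bound of Theorem 7 is optimal up to the logarithm, in both $w$ and $\varepsilon$.

**Theorem 9.** *Let $w\ge1$ and $r\ge w^2$. For every sufficiently large multiple $k$ of $3r$,*
$$AG_r(\mathcal T_w,k)\ge1+\frac{w}{72r}.$$
*In particular, if $\varepsilon\le\frac1{73w}$, then $\Omega(w/\varepsilon)$ rounds are needed to guarantee a gap of at most $1+\varepsilon$.*

The construction encodes precedence constraints among the seeds, so that each violated constraint costs a constant. We choose constraints whose long chains are hard to destroy, in the spirit of Erdős, Graham and Szemerédi [6].

*Proof.* For $w\le3$ a directed path suffices; see Appendix B. Let $w\ge4$.

*Construction.* A *constraint* is a pair $(i,j)\in[k]^2$ that is either *short* ($j=i+1$) or *long* ($j=i+w$). Let $\mathcal C$ be the set of constraints, and let $\mathcal C_j$ consist of those ending in $j$. A *leaf* of a node is a private out-neighbour with no other edges. Edges have probability $1$ unless stated otherwise. The graph contains:

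- for each $j\in[k]$, a node $h_j$ with five leaves;
- for each $e=(i,j)\in\mathcal C$, a node $y_e$ with one leaf, and an edge $(h_i,y_e)$ of probability $1/2$, whose state we denote by $\xi_e\in\{0,1\}$;
- for each $j\in[k]$ and $I\subseteq\mathcal C_j$, a node $s_{j,I}$ with an edge to $h_j$, an edge to $y_e$ for each $e\in I$, and one leaf for each $e\in\mathcal C_j\setminus I$.

To bound the treewidth, take the path of bags $\{h_{j-w},\dots,h_j\}$, omitting nonexistent nodes. Attach the bag $\{h_{j-w},h_{j-1},h_j\}\cup\{y_e:e\in\mathcal C_j\}$ to the $j$-th of them. To this new bag attach the bags $\{h_j,s_{j,I}\}\cup\{y_e:e\in\mathcal C_j\}$. Leaves need bags of size two. The width is at most $\max\{w,4\}=w$.

*An adaptive policy.* For $j=1,\dots,k$, seed $s_{j,I}$, where $I$ consists of the $e\in\mathcal C_j$ with $y_e$ inactive. This activates $7$ nodes per index and $2+\xi_e$ nodes per constraint. Hence $OPT_A\ge A_0:=7k+\frac52|\mathcal C|$, and $A_0\le12k$.

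*Policies with $r$ rounds.* Fix such a policy $\pi$. Let $\rho(j)$ be the first round in which $h_j$ or some $s_{j,I}$ is seeded. Call one such seed of that round, chosen by a fixed rule, *principal* for $j$. If there is none, call $j$ *skipped* and set $\rho(j)=\infty$.

Let $q$ be the number of skipped indices. There are at most $q$ non-principal seeds, and each adds at most $5$ nodes to those reached from the principal ones. The number of active nodes is thus at most
$$7(k-q)+5q+\sum_{e\in\mathcal C}z_e.$$
Here, for $e=(i,j)$, we set $z_e=2$ if the principal seed of $j$ has an edge to $y_e$, and $z_e=1+2\xi_e$ otherwise. In both cases $z_e\le2+\xi_e$.

Call $e=(i,j)$ *violated* if $\rho(j)<\infty$ and $\rho(j)\le\rho(i)$. Changing $\xi_e$ does not affect any choice up to and including round $\rho(i)$. So the event that $e$ is violated and $j$ has a given principal seed is independent of $\xi_e$. On this event, $z_e$ has conditional mean $2$. It follows that
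$$\mathbb E[z_e]\le\tfrac52-\tfrac12\,\mathbb P[e\text{ is violated}].$$
Call a constraint *bad* if it is violated or has a skipped endpoint. At most $4q$ constraints have a skipped endpoint, so
$$\sigma(\pi)\le A_0-\tfrac12\,\mathbb E[\text{number of bad constraints}].\tag{6}$$

*Counting bad constraints.* The function $\rho$ is finite and strictly increasing along a chain of constraints that are not bad. Such a chain therefore has fewer than $r$ constraints.

Suppose that a window of $3r$ consecutive indices contains fewer than $w$ bad constraints. Then some residue class modulo $w$ has no bad long constraint in the window. Consecutive members of this class delimit at least $3r/w-2$ intervals, of which at most $w-1$ contain a bad short constraint. Cross those intervals by their long constraints, and cross each of the others by $w$ short constraints. The resulting chain has length at least $3r-w^2-w\ge r$, a contradiction.

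So at least $wk/(3r)$ constraints are always bad. By (6), $\sigma(\pi)\le A_0-\frac{wk}{6r}\le(1-\frac w{72r})A_0$. ∎

## 5 Adaptivity Gap for Forests

In this section we give up feedback and allow more seeds instead.

**Theorem 10.** *Let $G$ be a forest, let $T>0$, and put $t=\frac{T+1}{e^T-1}\,k$. Then*
$$OPT_N\big(G,\lfloor t+3\sqrt t+1\rfloor\big)\ \ge\ \frac{T}{e^T-1}\,OPT_A(G,k).$$

Both sides are continuous in the probabilities, so we may assume that every edge has positive probability in both directions. Root each tree arbitrarily. Let $q_{vu}$ be the product of the probabilities on the path from $v$ to $u$, with $q_{uu}=1$ and $q_{vu}=0$ for nodes in different trees. For $z>0$, define the *ball* $W(u,z)=\{v:q_{vu}>z\}$. If $z<1$, it is a subtree containing $u$.

Fix an optimal adaptive policy that never seeds an active node. Each cascade is a subtree, and its *top* is its node closest to the root. The *anchor* of a cascade is the parent of its top, if that parent exists and is inactive when the cascade ends. Otherwise the anchor is the top itself.

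Let $x_v$ be the probability that $v$ is seeded, let $y_v$ be the expected number of cascades anchored at $v$, and let $a_u$ be the probability that $u$ is activated. Then $x(V)=y(V)\le k$. Our non-adaptive solution will combine $x$ and $y$, guided by the following inequality.

**Lemma 11.** *For every node $u$ and every $z>0$,*
$$a_u\le z+\sum_vx_v(q_{vu}-z)^++z\,y\big(W(u,z)\big).$$

*Proof.* We may assume $z<1$. Put $W=W(u,z)$, and consider only cascades in the tree of $u$. If a seed lies outside $W$, its path to $u$ enters $W$ through an edge $(v,v')$ with $v\notin W$. We say that its cascade *tries* $W$ if it contains $v$, and $v'$ was inactive when the seed was selected. Call a cascade *relevant* if it tries $W$ or has its seed in $W$. Let $Z$ be the number of relevant cascades.

Given the past, a seed $v\in W$ newly activates $u$ with probability at most $q_{vu}$. Given that a cascade tries $W$ through $(v,v')$, it contains $u$ with probability at most $q_{vu}\le z$. Therefore
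$$a_u\le\sum_{v\in W}x_vq_{vu}+z\big(\mathbb E[Z]-x(W)\big)=\sum_vx_v(q_{vu}-z)^++z\,\mathbb E[Z].$$
It remains to prove $\mathbb E[Z]\le1+y(W)$. We show that in every execution at most one relevant cascade has its anchor outside $W$. Let $o$ be the top of $W$, and let $o'$ be its parent, if any.

Consider a relevant cascade that contains neither $o$ nor $o'$. If it meets $W$, its top lies in $W\setminus\{o\}$, so its anchor lies in $W$. If it does not meet $W$, it tries $W$ through an edge $(v,v')$ with $v\ne o'$. Then $v'$ is the parent of $v$ and stays inactive, so the anchor is $v'\in W$.

At most two cascades contain $o$ or $o'$. If there are two, consider the later one. If it contains $o$, then $o'$ was already active, so its anchor is $o\in W$. If it contains $o'$, then $o$ was already active, so it is not relevant. Thus only the first cascade containing $o$ or $o'$ can be an exception. ∎

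We also need two rounding lemmas, proved in Appendix C. The first is a form of the classical integrality of covering by balls in trees (see Kolen [12]), here for asymmetric distances.

**Lemma 12.** *For every nonnegative vector $\bar x$, there is a random set $S$ with $\mathbb E|S|\le\bar x(V)$ that meets each ball $W$ with probability $\min\{1,\bar x(W)\}$.*

**Lemma 13.** *If $S$ is a random seed set in a forest and $\mathbb E|S|\le t$, then some fixed set of at most $t+3\sqrt t+1$ nodes has spread at least $\mathbb E[\sigma(S)]$.*

*Proof of Theorem 10.* Put $g=T/(e^T-1)$ and $\bar x=g\,(x+y/T)$, so that $\bar x(V)\le t$. Apply Lemma 11 with $ze^s$ in place of $z$, and average over $s\in[0,T]$. For every $q\ge0$,
$$\frac1T\int_0^Tze^s\,ds=\frac zg,\qquad (q-ze^s)^+\le(q-z)^+,\qquad\int_0^Tze^s\,\mathbf 1[q>ze^s]\,ds\le(q-z)^+.$$
After multiplying by $g$, we obtain
$$g\,a_u\le z+\sum_v\bar x_v(q_{vu}-z)^+.\tag{7}$$
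This holds for all $z>0$, and for $z=0$ by continuity.

Draw $S$ as in Lemma 12, independently of the live edges. Fix $u$, and let $z_0=\inf\{z>0:\bar x(W(u,z))\le1\}$. The probability that $S$ activates $u$ is at least
$$\mathbb E\Big[\max_{v\in S}q_{vu}\Big]=\int_0^1\min\{1,\bar x(W(u,z))\}\,dz=z_0+\sum_v\bar x_v(q_{vu}-z_0)^+.$$
By (7), this is at least $g\,a_u$. Summing over $u$ gives $\mathbb E[\sigma(S)]\ge g\,OPT_A(G,k)$, and Lemma 13 completes the proof. ∎

Let $C(\varepsilon)$ be the infimum of the numbers $C$ such that $OPT_N(G,\lfloor Ck\rfloor)\ge(1-\varepsilon)\,OPT_A(G,k)$ for all forests $G$ and all $k$.

**Corollary 14.**

*(a) For $\varepsilon\in(0,1/2]$, we have $\frac1{2\varepsilon}-\frac12\le C(\varepsilon)\le\frac1{2\varepsilon}+O\big(\frac1{\sqrt\varepsilon}\big)$.*

*(b) For every $k$, we have $AG(\mathcal T_1,k)\le1.873\,\big(1+\frac3{\sqrt k}+\frac1k\big)$. This is less than $2$ for $k\ge2000$.*

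*Proof.* (a) For the upper bound, take $T=2\varepsilon$ in Theorem 10. Then $T/(e^T-1)\ge1-T/2=1-\varepsilon$ and $t\le(1+\frac1{2\varepsilon})k$.

For the lower bound we use the instance of Chen and Peng [4], a directed path with $n=km$ nodes and probability $p=1-1/m$ on every edge. Always seeding the first inactive node activates $\min\{n,Z\}$ nodes, where $Z$ is a sum of $k$ independent geometric variables of mean $m$ and variance at most $m^2$. Thus
$$OPT_A(G,k)\ge n\big(1-1/\sqrt k\big).\tag{8}$$
A fixed seed at distance $L$ from the next seed, or from position $n+1$ if it is the last, accounts for $m(1-p^L)$ nodes in expectation. By concavity, at most $Ck$ seeds have spread at most $Cn(1-p^{m/C})$. Letting $k,m\to\infty$, every admissible $C$ satisfies
$$1-\varepsilon\le C\big(1-e^{-1/C}\big)\le\frac{2C}{2C+1},$$
which gives $C\ge\frac1{2\varepsilon}-\frac12$.

(b) Let $T=1.14619\ldots$ be the positive solution of $e^T=T+2$. Then $t=k$ and $(e^T-1)/T=1+1/T<1.873$. By submodularity, $OPT_N(G,h)\le\frac hk\,OPT_N(G,k)$ for $h\ge k$, and the claim follows from Theorem 10. ∎

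## 6 Future Works

The exponent in Theorem 3 is large, and we have not tried to optimize it. It is open whether the adaptive problem on trees has a fully polynomial scheme, as the non-adaptive problem does. Planar graphs are a natural next class, but our cutting procedure does not apply to them.

Theorems 7 and 9 differ by a factor $O(\log\frac1\varepsilon)$ for large budgets, and by more for small ones. On forests, the adaptivity gap for large $k$ is now between $\frac e{e-1}\approx1.582$ and $1.873$. Corollary 14(a) shows that the directed path is asymptotically the worst forest when many extra seeds are allowed. We do not know whether it is also the worst when the two budgets are equal.

## A Missing Proofs of Section 2

### A.1 Proof of Lemma 1

(a) By the remark after (1), we may let a policy on $X\cup Y$ see all edges leaving active nodes. It can then simulate optimal policies on $X$ and on $Y$, ignoring the edges between the two sets. Every node that is active in a simulation is truly active, so the required feedback is available. The resulting profit is at least $F_\mu(X)+F_\mu(Y)$.

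If no edge joins $X$ and $Y$, a policy on $X\cup Y$ induces a randomized policy on $X$, which samples the edges of $G[Y]$ privately. In the same way it induces a policy on $Y$. Its profit is the sum of their profits, which proves equality. Monotonicity follows from superadditivity and $F_\mu\ge0$.

(b) Run an optimal policy on $X$, using the same live edges that define $R$. Condition on $R$ and on all edges with an endpoint in $R$. No live edge goes from $R$ to $X\setminus R$, and the edges inside $X\setminus R$ keep their original distribution. The actions of the policy in $X\setminus R$ therefore form a policy on $X\setminus R$, with profit at most $F_\mu(X\setminus R)$. In $X\cap R$ the policy gains at most $|X\cap R|$ and pays a nonnegative price. Taking expectations proves the claim. ∎

### A.2 Proof of Lemma 2

Disjointness and the bound on $|U|$ are immediate. Suppose that $Q$ is recorded at $i$. A node of $Q\setminus B_i$ has all its neighbours in $V_i$. So every edge between $Q$ and the rest of the current set $Y$ has an endpoint in $Q\cap B_i\subseteq U$. Applying this to each recorded set in turn shows that no edge of $G[X\setminus U]$ joins a recorded set to its complement.

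Now consider a component $P$ at termination. If $P$ is in no recorded set, it is contained in the set tested at the root, which must have been light. If $P$ is in the set recorded at $i$, then $P$ is connected and avoids $B_i$, so $P\subseteq V_{i'}$ for a child $i'$ of $i$. The set tested at $i'$ contained $P$ and was not removed, so it was light. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Theorem 9 for $w\le3$

Take the directed path $1\to2\to\dots\to2k$ with all probabilities $1/2$. By (8), $OPT_A\ge2k-2\sqrt k$.

Let $\pi$ be an $r$-round policy with at most $k$ seeds. We may assume that it seeds only inactive nodes. Process the seeds of each round from right to left, so that each is still inactive when processed. The cascades are then disjoint intervals, each beginning at its seed.

Suppose that exactly $L$ consecutive nodes, starting from a seed, are inactive when it is processed. Its cascade has expected size $2-2^{1-L}$. Call the cascade *full* if it covers all $L$ nodes, which has probability $2^{1-L}$. If $H$ is the number of full cascades, then
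$$\sigma(\pi)+\mathbb E[H]=2c(\pi).$$

Call a seed $v$ a *follower* if $v-1$ was activated before $v$. In that case the preceding seed on the path belongs to an earlier round. So at least a fraction $1/r$ of the seeds are not followers.

If a seed $v>1$ is not a follower, then $v-1$ either stays inactive or is the last node of a full cascade. Hence
$$\big(2k-\sigma(\pi)\big)+\mathbb E[H]\ge\frac{c(\pi)}r-1.$$
Eliminating $\mathbb E[H]$ and using $c(\pi)\le k$ gives $\sigma(\pi)\le2k(1-\frac1{4r})+\frac12$. For large $k$, the gap is therefore at least $1+\frac1{4r}\ge1+\frac w{72r}$. ∎

## C Missing Proofs of Section 5

### C.1 Proof of Lemma 12

We treat each tree separately. Let $o$ be its root, and let $v\wedge u$ denote the lowest common ancestor. Put $h(v)=-\ln q_{vo}$, $h'(v)=-\ln q_{ov}$ and $H=h+h'$. The function $H$ does not decrease from a parent to a child, and
$$-\ln q_{vu}=h(v)+h'(u)-H(v\wedge u).$$
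So every ball has the form $W=\{v:h(v)-H(v\wedge u)<\kappa\}$. Order the nodes $v_1,v_2,\dots$ by non-decreasing $h$.

*The balls containing $v_j$ have nested intersections with $\{v_1,\dots,v_j\}$.* Let $W\ni v_j$ be as above, and put $\ell=v_j\wedge u$. We claim that for $i\le j$,
$$v_i\in W\iff h(v_i)-H(v_i\wedge v_j)<\kappa.$$
If $v_i$ is outside the subtree of $\ell$, then $v_i\wedge u=v_i\wedge v_j$, and the two conditions coincide. Otherwise both $h(v_i)-H(v_i\wedge u)$ and $h(v_i)-H(v_i\wedge v_j)$ are at most $h(v_j)-H(\ell)<\kappa$, so both conditions hold. The right side depends on $W$ only through $\kappa$, which proves nestedness.

*Construction.* In the same order, choose sets $I_j\subseteq[0,1]$ of measure $\min\{1,\bar x_{v_j}\}$. At step $j$, the uncovered sets
$$[0,1]\setminus\bigcup_{i<j,\ v_i\in W}I_i,\qquad W\ni v_j,$$
form a finite chain. Choose $I_j$ so that it contains, or is contained in, each member of this chain. For each ball $W\ni v_j$, the set $I_j$ then either completes the cover of $[0,1]$ or is disjoint from the part already covered.

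By induction, $\bigcup_{v_i\in W}I_i$ has measure $\min\{1,\bar x(W)\}$ for every ball $W$. Take $S=\{v_i:\omega\in I_i\}$, with $\omega$ uniform in $[0,1]$. ∎

### C.2 Proof of Lemma 13

Run Algorithm 1 on $V$ with $b=2$, calling $Q$ heavy if $\mathbb E|S\cap Q|>\sqrt t$. We obtain a set $U$ with $|U|\le2\sqrt t$ such that $\mathbb E|S\cap P|\le\sqrt t$ for each component $P$ of $G-U$.

For $Z\subseteq P$, put $\gamma_P(Z)=\sigma(U\cup Z)-\sigma(U)$. These functions are monotone and submodular, and
$$\sigma(S)\le\sigma(U\cup S)=\sigma(U)+\sum_P\gamma_P(S\cap P).$$

For each $P$, maximize $\mathbb E[\gamma_P]$ over distributions on subsets of $P$ with mean size $\mathbb E|S\cap P|$. This linear program has two equality constraints, so some optimum is supported on at most two sets $Z_P^0$ and $Z_P^1$. We may assume $|Z_P^0|\le\sqrt t$.

Next, re-optimize the probabilities $\phi_P\in[0,1]$ of choosing $Z_P^1$, under the single constraint that the total expected size is at most $t$. In a basic optimal solution, at most one $\phi_P$ is fractional.

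In that component, take $Z_P^0$ together with $\lceil\phi_P|Z_P^1|\rceil$ uniformly chosen nodes of $Z_P^1$. By submodularity and monotonicity, some outcome has value at least
$$\gamma_P(Z_P^0)+\phi_P\big(\gamma_P(Z_P^0\cup Z_P^1)-\gamma_P(Z_P^0)\big)\ \ge\ (1-\phi_P)\gamma_P(Z_P^0)+\phi_P\gamma_P(Z_P^1).$$
Its size exceeds the fractional size by at most $|Z_P^0|+1\le\sqrt t+1$. Together with $U$ and the sets chosen in the other components, this gives at most $t+3\sqrt t+1$ seeds with spread at least $\mathbb E[\sigma(S)]$. ∎
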